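# The Exact Phase Transition of the Adaptive Scheme for the $L_1/L_2$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive scheme A1 of Wang, Yan, Rahimi, and Lou minimizes the ratio $L_1/L_2$ by a sequence of linear programs started at the $L_1$ solution. We determine how many Gaussian measurements it needs to recover an $s$-sparse signal in $\mathbb R^n$ when $s/n\to0$. For every continuous amplitude distribution with a finite fourth moment, there is a sharp threshold at $m=2\kappa_*^2s\log(n/s)$, where $\kappa_*\le1$ is given by an explicit recursion in two scalars. Above the threshold, A1 returns the signal exactly after a bounded number of steps. Below it, A1 meets an unbounded subproblem or stays away from the signal. The gain over $L_1$ is not monotone in the dynamic range $\Theta$. It is zero for $\Theta\le2$, and it is a fraction $2/\log\Theta+O(1/\Theta)$ of the measurements for log-uniform amplitudes.

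## I. Introduction

Compressed sensing asks for an $s$-sparse vector $\bar{\mathbf x}\in\mathbb R^n$ from $\mathbf b=A\bar{\mathbf x}\in\mathbb R^m$. For Gaussian $A$ and $s/n\to0$, the $L_1$ minimization, or basis pursuit (BP), has a sharp threshold at $m=2s\log(n/s)$, whatever the amplitudes are [6], [7]. Nonconvex models aim to do better. One of them minimizes $\|\mathbf x\|_1/\|\mathbf x\|_2$ subject to $A\mathbf x=\mathbf b$ [2]. It is scale-invariant and has no parameter.

What a nonconvex model delivers depends on its solver. Wang, Yan, Rahimi, and Lou [1] compared several solvers and recommended the scheme A1. It starts from the BP solution $\mathbf x^{(0)}$ and iterates the linear program (LP)
$$
\mathbf x^{(k+1)}\in\arg\min_{A\mathbf x=\mathbf b}\big\{\|\mathbf x\|_1-\mathbf x^T\boldsymbol\ell^{(k)}\big\},\qquad
\boldsymbol\ell^{(k)}=\frac{\|\mathbf x^{(k)}\|_1}{\|\mathbf x^{(k)}\|_2^2}\,\mathbf x^{(k)}. \tag{1}
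$$
Their work leaves three questions. When does A1 find $\bar{\mathbf x}$? Are its subproblems bounded for random matrices, as their experiments suggest? Why do its success rates rise with the dynamic range $\Theta$, the ratio of the largest to the smallest nonzero magnitude?

We answer these questions for Gaussian matrices.

1. We find the threshold of A1, including its constant, as a function of the amplitude distribution (Theorem 1). Failure below the threshold holds for all iterations, apart from some explicitly described sampling rates at which we prove it for any fixed number of iterations.
2. We show that unbounded subproblems occur throughout a range of sampling rates. If $\Theta\le2$, the first LP is unbounded at every rate below the BP threshold (Theorem 2).
3. For the log-uniform signals of [1], we show that the advantage of A1 in exact recovery vanishes as $\Theta\to\infty$. This also holds when $s/n$ and $m/n$ are fixed (Theorems 2 and 3). Success rates measured with a fixed tolerance show the opposite trend.

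Section II defines the threshold, and Section III reviews related work. Section IV proves the phase transition, and Section V evaluates it. Section VI discusses the experiments of [1], and Section VII concludes. The lemmas are proved in the Appendix.

## II. The limiting scheme

### A. Setting

The matrix $A$ has independent $\mathcal N(0,1)$ entries. The signal $\bar{\mathbf x}$ is deterministic, with support $S$ of size $s$. Put $L=\log(n/s)$. Except in Theorem 3, we assume
$$
s/n\to0,\qquad s/\log^2n\to\infty,\qquad m/(2sL)\to\kappa^2\in(0,\infty).
$$
Thus $\kappa=1$ is the BP threshold. "With high probability" means with probability tending to one.

The empirical law of the nonzero magnitudes is assumed to converge, weakly and in second moment, to the law of a random variable $X>0$. We assume that $X$ has no atoms and that $\mathbb EX^4<\infty$. By symmetry and scaling, we take $\bar{\mathbf x}\ge0$ and $\mathbb EX^2=1$. Let $x_-$ and $x_+\le\infty$ be the essential infimum and supremum of $X$, and let $\theta=(\mathbb EX)^2/\mathbb EX^2$.

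For functions of $X$, norms, inner products, and angles are those of $L^2$. For $0\le t<x_+$, define
$$
q_t=(X-t)_+,\qquad u_t=q_t/\|q_t\|,\qquad \mu_t=\mathbb Eu_t,\qquad \varphi_t=\angle(X,q_t),
$$
$$
B(t)=\mathbb E\min(X/t,1)^2,\qquad K(t)=\frac{\tan^2\varphi_t}{t^2},\qquad \Phi(t)=\mu_t+\kappa\sin\varphi_t .
$$
Endpoint values are defined by continuity. Let $\mathcal C_t$ be the cone of functions $v\ge0$ that vanish on $[0,t]$ and for which $v/q_t$ is nondecreasing on $(t,\infty)$. Note that $\mathcal C_t\subset\mathcal C_r$ for $r\le t$.

**Lemma 1.**

(a) $\cos\varphi_t=t\mu_t+\|q_t\|$ and $K(t)=(B(t)-\mu_t^2)/\cos^2\varphi_t$. In particular, $K(0)=1-\theta$. As $t\to x_+$, we have $\mu_t\to0$, $\varphi_t\to\pi/2$, and $K(t)\to\infty$.

(b) $\mu_t'<0$ and $(\sin\varphi_t)'=|\mu_t'|/\sqrt{K(t)}$. Hence $\Phi'$ has the sign of $\kappa^2-K$.

(c) If $v\in\mathcal C_t$, then $\langle v,\mu_tu_t-1\rangle\ge0$. The inequality is strict for $v=q_r$ with $t<r<x_+$. If also $\|v\|=1$, then $\mathbb Ev\le\mu_t$ and $\angle(X,v)\ge\varphi_t$.

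### B. One step

A *state* is a pair $(u,F)$ with $u\ge0$, $\|u\|=1$, and
$$
F=\mathbb Eu+\kappa\psi,\qquad \psi\ge\sin\angle(X,u).
$$
The function $u$ will describe the direction of an iterate, and $F\sqrt s$ its $L_1/L_2$ ratio. The term $\kappa\psi$ is the contribution of the entries outside $S$. Put $\ell=Fu$ and
$$
\Gamma(a)=\|\min(aX,1-\ell)\|,\qquad 0\le a\le\infty .
$$
This continuous function increases strictly until it reaches $\Gamma(\infty)=\|1-\ell\|$. If $\Gamma(a)=\kappa$ with $a<\infty$, define the *successor* $(u^+,F^+)$ by
$$
y=\min(aX,1-\ell),\quad p=aX-y=(aX+\ell-1)_+,\quad u^+=\frac p{\|p\|},\quad F^+=\frac{\mathbb Ep+\kappa^2}{\|p\|}. \tag{2}
$$

We record some consequences. With $\omega=\langle X,u\rangle>0$,
$$
\omega\langle y,X\rangle=\langle y,u\rangle+\langle y,\omega X-u\rangle\le-\kappa\psi+\kappa\sin\angle(X,u)\le0 .
$$
In particular, $p\ne0$. Since $y=1-\ell$ wherever $p>0$, we have $\mathbb Ep-\langle\ell,p\rangle=\langle y,p\rangle=a\langle y,X\rangle-\kappa^2$. Therefore
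$$
\langle y,X\rangle\le0,\qquad F^+=F\langle u,u^+\rangle+\frac{a\langle y,X\rangle}{\|p\|}\le F. \tag{3}
$$
The components of $y$ and $-p$ orthogonal to $X$ agree, so
$$
\psi^+=\frac\kappa{\|p\|}=\frac{\sin\angle(X,u^+)}{\sqrt{1-\langle y,X\rangle^2/\kappa^2}} . \tag{4}
$$
Hence the successor is a state.

Let $Q=F(2\mathbb Eu-F)=(\mathbb Eu)^2-\kappa^2\psi^2$. If $u$ vanishes on $[0,r]$, then $\Gamma(1/r)^2=B(r)-Q$, and Lemma 1(a) gives
$$
\Gamma(1/r)^2-\kappa^2=(K(r)-\kappa^2)\cos^2\varphi_r+\big[\mu_r^2-(\mathbb Eu)^2\big]+\kappa^2\big[\psi^2-\sin^2\varphi_r\big]. \tag{5}
$$

### C. The threshold

Suppose $B(x_+)<\kappa^2<1$. BP corresponds to (2) with $\ell=0$. This gives a state with $u=u_{t_0}$, where $B(t_0)=\kappa^2$, and (4) holds for this step as well. The *orbit* consists of this state and its successors, taken as long as $\Gamma(0)\le\kappa<\Gamma(\infty)$.

If $u=u_t$ and $a<1/t$, then $p$ is a multiple of $q_r$ for some $r>t$. The orbit therefore begins as a recursion in two scalars.

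**Algorithm 1** (planar recursion).

1. Solve $B(t_0)=\kappa^2$. Set $F_0=\mu_{t_0}+\kappa^2t_0/\|q_{t_0}\|$ and $k=0$.
2. Set $\beta=F_k/\|q_{t_k}\|$ and $\ell=\beta q_{t_k}$.
3. If $\Gamma(0)>\kappa$, stop: the recursion *breaks down*.
4. If $\Gamma(1/t_k)\le\kappa$, stop: the recursion *turns*.
5. Otherwise solve $\Gamma(a)=\kappa$ and set
$$
t_{k+1}=\frac{1+\beta t_k}{a+\beta},\qquad F_{k+1}=\mu_{t_{k+1}}+\frac{\kappa^2}{(a+\beta)\|q_{t_{k+1}}\|}.
$$
Increase $k$ and return to step 2.

**Definition 1.** A value $\kappa$ with $B(x_+)<\kappa^2<1$ is *safe* if Algorithm 1 does not break down and $K\le\kappa^2$ on $[0,t_k]$ for every $t_k$ that it produces. The number $\kappa_*$ is the infimum of the safe values, or $1$ if there are none.

**Definition 2.** A value $\kappa$ is *exceptional* if its orbit is infinite and converges to $(u_t,\Phi(t))$, where $K(t)=\kappa^2$ and $\Phi(t)=\max_{[0,t]}\Phi$.

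## III. Connections to previous works

### A. The ratio model

For A1, [1] proves that the ratio decreases and that bounded iterates have a convergent subsequence. For the proximal variant A2, Zeng, Yu, and Pong [4] prove local linear convergence of bounded iterates to a stationary point. Neither result identifies the limit with $\bar{\mathbf x}$.

Sufficient conditions for $\bar{\mathbf x}$ to be a local or global minimizer appear in [2], [3], [5]. They are not sharp, and they do not show that an algorithm reaches the minimizer. The local criterion of Xu, Narayan, Tran, and Webster [3] was offered as evidence that a high dynamic range helps.

### B. Iterated convex programs

Yin and Xin [8] show that iterative $L_1$ methods for a class of concave penalties inherit recovery guarantees from BP. Khajehnejad et al. [9] prove that a two-step reweighted BP improves the BP threshold for certain amplitude laws. State evolutions are available for iterations that solve optimization subproblems [10], for iterated LPs in the binary perceptron [11], and for message passing at sublinear sparsity [12]. To obtain a threshold for A1, we also need a comparison principle in the sampling rate and control of unboundedly many iterations.

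### C. Gaussian geometry

We use Gordon's escape theorem [13] in the following form. Let $V\subset\mathbb R^n$ be compact and convex, let $\tau>0$, and let $\mathbf g\sim\mathcal N(0,I_n)$. With high probability, all $\mathbf h\in\ker A$ satisfy
$$
\tau\max_{\mathbf v\in V}\mathbf v^T\mathbf h\ge\big(\sqrt m-\mathbb E\operatorname{dist}(\mathbf g,\tau V)-m^{1/4}\big)\|\mathbf h\|_2 . \tag{6}
$$
Indeed, the unit vectors that violate (6) have Gaussian width at most $\sqrt m-m^{1/4}$.

Lemma 2(b) below is a variant of Gluskin's estimate for random polytopes [14], known in compressed sensing as the quotient property [15]. Lemma 6 uses the convex Gaussian min-max theorem [16] to locate a minimizer, as in [17].

## IV. Convergence analysis

The proof of Theorem 1 needs five more lemmas. For vectors, write $|\mathbf v|_1=\|\mathbf v\|_1/s$, $|\mathbf v|_2=\|\mathbf v\|_2/\sqrt s$, and $(\mathbf v,\mathbf w)=\mathbf v^T\mathbf w/s$. We identify a Lipschitz function $f$ with the vector equal to $f(\bar x_i)$ on $S$ and zero elsewhere. We write $\mathbf v_n\Rightarrow f$ if $|\mathbf v_n-f|_2\to0$.

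**Lemma 2.** There is $\varepsilon_n\to0$ such that the following hold with high probability.

(a) $|\mathbf h_{S^c}|_1\ge(\kappa-\varepsilon_n)|\mathbf h|_2$ for all $\mathbf h\in\ker A$.

(b) If $\mathbf y=A^T\boldsymbol\eta$ has at most $m$ entries outside $S$ of magnitude greater than $R$, then $\|\boldsymbol\eta\|_2\le(1+\varepsilon_n)R/\sqrt{2L}$ and $|\mathbf y_S|_2\le(\kappa+\varepsilon_n)R$.

These bounds are uniform, so they apply to vectors that depend on $A$. They reduce each LP to the step (2).

**Lemma 3** (one step). Take any sequence of matrices satisfying Lemma 2. Let $\boldsymbol\ell_n\Rightarrow\ell\ge0$, and consider the LP in (1) with linear term $\boldsymbol\ell_n$.

(a) For large $n$, it is unbounded if $\Gamma(0)>\kappa$, and it has a solution if $\Gamma(0)<\kappa$.

(b) If $\Gamma(\infty)<\kappa$, its unique solution is $\bar{\mathbf x}$ for large $n$.

(c) Let $\Gamma(0)\le\kappa\le\Gamma(\infty)$, and let $\mathbf x_n$ be solutions. Every subsequence has a further subsequence on which $a_n=\kappa/|\mathbf x_n-\bar{\mathbf x}|_2$ tends to some $a\in[0,\infty]$ with $\Gamma(a)=\kappa$. If $a<\infty$, then $a_n\mathbf x_n\Rightarrow p$ and $a_n|\mathbf x_n|_1\to\mathbb Ep+\kappa^2$. If $a=\infty$, then $\mathbf x_n\Rightarrow X$ and $|\mathbf x_n|_1\to\mathbb EX$.

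The next lemma describes the whole orbit. Its parameter $t_k$ rises, turns at most once, and cannot descend through a point where $K>\kappa^2$.

**Lemma 4** (orbit). The $k$-th state of the orbit has $u\in\mathcal C_{t_k}$ with $x_-<t_k<x_+$. The $t_k$ are those of Algorithm 1 until it turns. From then on they are nonincreasing and $\Gamma(0)<\kappa$. Moreover:

(a) Suppose $0<r\le t_k$ and $K(r)>\kappa^2$. Then $t_j\ge r$ and $\Gamma(\infty)>\kappa$ at every state with $j\ge k$.

(b) If the orbit is infinite, then $t_k$ has a limit $t_\infty$. Either $t_\infty=x_+$ and $F_k\to\kappa$, or $K(t_\infty)=\kappa^2$ and the states converge to $(u_{t_\infty},\Phi(t_\infty))$.

(c) If the orbit ends with $\Gamma(\infty)=\kappa$, then every successor of its last state has $\Gamma(\infty)<\kappa$.

**Lemma 5** (comparison). Let $\kappa_1$ be safe and $\kappa_1<\kappa_2<1$. Algorithm 1 for $\kappa_2$ has $\Gamma(0)<\kappa_2$ at every step. It turns after finitely many steps, at a point $t$ such that $K\le\kappa_1^2$ on $[0,t]$.

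The last lemma covers the rates at which BP carries no visible part of the signal.

**Lemma 6.** If $\kappa<1$ and $\kappa^2\le B(x_+)$, the LP defining $\mathbf x^{(1)}$ is unbounded with high probability.

**Theorem 1** (phase transition). The following hold for any choice of minimizers in (1).

(a) Let $\kappa>\kappa_*$ and $\kappa\ne1$. There is $k_0$, depending only on $\kappa$ and the law of $X$, such that with high probability every LP has a solution and $\mathbf x^{(k)}=\bar{\mathbf x}$ for all $k\ge k_0$.

(b) Let $\kappa<\kappa_*$. There is $c>0$ such that, for every fixed $k_0$, with high probability all existing iterates with $k\le k_0$ satisfy
$$
\|\mathbf x^{(k)}-\bar{\mathbf x}\|_2\ge c\,\|\bar{\mathbf x}\|_2 .
$$
If $\kappa$ is not exceptional, this holds with $k_0=\infty$.

*Proof.* Apart from the use of Lemma 6, we argue along an arbitrary sequence of matrices satisfying Lemma 2. The linear term generated by $\bar{\mathbf x}$ tends to $(\mathbb EX)X$, for which $\Gamma(\infty)^2=1-\theta=K(0)$. By Lemma 3(b), A1 remains at $\bar{\mathbf x}$ once it arrives there, provided $K(0)<\kappa^2$.

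If $\kappa>1$, Lemma 3(b) with $\ell=0$ gives $\mathbf x^{(0)}=\bar{\mathbf x}$, which proves (a). If $\kappa^2\le B(x_+)$, Lemma 3(c) gives $\mathbf x^{(0)}\Rightarrow0$, and Lemma 6 proves (b).

Now let $B(x_+)<\kappa^2<1$. If $(u,F)$ is the $k$-th state of the orbit and $\mathbf x^{(k)}$ exists, induction with Lemma 3(c) gives
$$
\mathbf x^{(k)}/|\mathbf x^{(k)}|_2\Rightarrow u,\qquad |\mathbf x^{(k)}|_1/|\mathbf x^{(k)}|_2\to F. \tag{7}
$$

(a) There is a safe value below $\kappa$. By Lemmas 4 and 5, every state has $\Gamma(0)<\kappa$, so the corresponding LP has a solution. Also, the recursion turns at a point $t$ with $K<\kappa^2$ on $[0,t]$. By Lemma 4(b) the orbit is finite, so it ends with $\Gamma(\infty)\le\kappa$.

If this inequality is strict, the next iterate is $\bar{\mathbf x}$. Otherwise, apply Lemma 3(c). Every subsequential limit of the next linear term has $\Gamma(\infty)<\kappa$, by Lemma 4(c) when $a<\infty$ and by $K(0)<\kappa^2$ when $a=\infty$. Recovery then takes one more step.

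(b) The value $\kappa$ is not safe. If the recursion breaks down, A1 meets an unbounded LP at or before that step. All earlier iterates make an angle of at least $\varphi_{t_0}-o(1)$ with $\bar{\mathbf x}$, which proves the claim.

Otherwise $K(r)>\kappa^2$ for some $0<r\le t_k$. By Lemma 4(a), the orbit is infinite and all $t_j\ge\min(r,t_0)$. Lemma 1(c) and (7) bound the angles from below. This proves the claim for fixed $k_0$.

Suppose also that $\kappa$ is not exceptional. Then we can choose a new $r\in(0,t_\infty)$ with $\Phi(r)>\lim F_k$. For $t_\infty<x_+$ this follows from Definition 2. For $t_\infty=x_+$ it holds because $\Phi$ decreases strictly to $\kappa$ near $x_+$. Fix $k$ such that the $k$-th state has $F_k<\Phi(r)$ and $\angle(X,u)>\varphi_r$.

Let $\mathbf x$ be any feasible vector at angle exactly $\varphi_r$ from $\bar{\mathbf x}$, and put $\mathbf v=\mathbf x/|\mathbf x|_2$. Lemma 2(a), applied to $(\mathbf x-\bar{\mathbf x})/|\mathbf x|_2$, gives $|\mathbf v_{S^c}|_1\ge(\kappa-\varepsilon_n)\sin\varphi_r$. The inequality $(\bar{\mathbf x},\mathbf v)\le r|\mathbf v_S|_1+|q_r|_2$ and Lemma 1(a) give $|\mathbf v_S|_1\ge\mu_r-o(1)$. Hence, uniformly over such $\mathbf x$,
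$$
|\mathbf x|_1/|\mathbf x|_2\ge\Phi(r)-o(1). \tag{8}
$$
The objective of the $j$-th LP is convex, vanishes at $\mathbf x^{(j)}$, and is nonpositive at $\mathbf x^{(j+1)}$. By Cauchy–Schwarz, the ratio on the whole segment between these points is at most its value at $\mathbf x^{(j)}$. The polygonal path through $\mathbf x^{(k)},\mathbf x^{(k+1)},\dots$ is therefore feasible and satisfies $|\mathbf x|_1/|\mathbf x|_2\le F_k+o(1)$. By (8), its angle with $\bar{\mathbf x}$ never falls to $\varphi_r$. ∎

**Remark 1.** For an exceptional $\kappa<\kappa_*$, the function $K-\kappa^2$ must be positive somewhere, negative further right, and zero again at $t_\infty$. So there are no such values when $K$ is monotone. If the recursion turns at $k=0$, then (5) gives $K(t_0)<\kappa^2$, and Lemma 4(a) gives $K\le\kappa^2$ on $(t_\infty,t_0]$. An exceptional value then requires $K'(t_\infty)=0$. By Sard's theorem, these values form a null set.

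**Remark 2.** If A1 converges to $\bar{\mathbf x}$, then $\bar{\mathbf x}$ solves the LP that it generates. Applying Lemma 2(b) to the dual solution gives $1-\theta\le\kappa^2$. Thus, with high probability, A1 does not converge to $\bar{\mathbf x}$ when $\kappa^2<1-\theta$, whether or not $\kappa$ is exceptional.

## V. Explicit thresholds

### A. Dependence on the amplitudes

The test signals of [1] have magnitudes $\Theta^U$, with $U$ uniform on $[0,1]$ and $\Theta=10^D$. We call this law *log-uniform*.

**Theorem 2.** Let $\kappa_0^2=\sup_{0\le t<x_+}\min\{K(t),B(t)\}$.

(a) $\kappa_*\ge\kappa_0$. Equality holds if $\kappa_0<1$ and $\mathbb E(X-t)_+\ge tB(t)$ at the solution of $B(t)=\kappa_0^2$.

(b) If $x_+\le2x_-$, then $\kappa_*=1$. For every $\kappa<1$, the LP defining $\mathbf x^{(1)}$ is unbounded with high probability.

(c) If $x_-=0$, then $\kappa_*<1$.

(d) For the log-uniform law with $\Theta$ large,
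$$
\kappa_*^2=\kappa_0^2=1-\frac2{\log\Theta}+O\Big(\frac1\Theta\Big).
$$

*Proof.* (a) For a safe $\kappa$, we have $K\le\kappa^2$ to the left of $t_0$ and $B\le\kappa^2$ to its right. Hence $\kappa\ge\kappa_0$. Conversely, $\kappa_0^2>B(x_+)$ because $K\to\infty$. For $\kappa=\kappa_0<1$, we have $B>\kappa^2$, and hence $K\le\kappa^2$, on $[0,t_0)$. The recursion turns at once exactly when $Q\ge0$, that is, when $\mathbb Eq_{t_0}\ge\kappa^2t_0$. In that case $\kappa_0$ is safe.

(b) Every state satisfies
$$
\Gamma(0)=\|(\ell-1)_+\|\ge\langle\ell-1,u\rangle=\kappa\psi. \tag{9}
$$
The first state has $\psi=\|\min(X,t_0)\|/\|q_{t_0}\|$. This exceeds $1$, since $\min(X,t_0)\ge x_-\ge x_+-x_->q_{t_0}$. So the recursion breaks down at once. Lemma 6 covers the remaining $\kappa$.

(c) As $\kappa\uparrow1$, we have $t_0\to0$. The recursion then turns at once, and $K(0)<1$, so $\kappa$ is safe.

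(d) Work on the scale $X\in[1,\Theta]$, using the scale-invariant formula for $K$ in Lemma 1(a). With $\Lambda=\log\Theta$,
$$
\theta=\frac{2(\Theta-1)}{(\Theta+1)\Lambda},\qquad B(t)=1-\frac{\log t-(1-t^{-2})/2}{\Lambda}\quad(1\le t\le\Theta).
$$
For $t\ge e^3$, we have $B(t)<1-\theta=K(0)$. For $t\le e^3$,
$$
\mu_t^2\ge\frac{(\mathbb EX-t)^2}{\mathbb EX^2}=\theta-O(1/\Theta),\qquad \sin^2\varphi_t\le\frac{t^2}{\mathbb EX^2}=O(\Lambda/\Theta^2).
$$
Hence $\kappa_0^2=1-\theta+O(1/\Theta)$. For $t\le e^3$ we also have $\mathbb Eq_t\ge\mathbb EX-t\ge t$, so (a) applies. ∎

Numerical evaluation of these formulas and of Algorithm 1 gives the following values. BP has the value $1$ in every column.

| Amplitudes | $\Theta\le2$ | Gaussian | $D=3$ | $D=5$ | $D\to\infty$ |
|---|---|---|---|---|---|
| $\kappa_*^2$ | $1$ | $\approx0.68$ | $\approx0.71$ | $\approx0.83$ | $\to1$ |

### B. Fixed sampling ratios

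For $\rho\in(0,1)$ and $g\sim\mathcal N(0,1)$, define
$$
\delta_\theta(\rho)=\min_{\tau\ge0}\Big\{\rho\big(1+(1-\theta)\tau^2\big)+(1-\rho)\,\mathbb E(|g|-\tau)_+^2\Big\}. \tag{10}
$$
For $\theta\le1/2$, the minimizing $\tau$ lies between positive constants depending only on $\rho$. The curve $\delta_0$ is the BP transition [7]. For the log-uniform law, $\delta_0-\delta_\theta$ is of order $1/\log\Theta$.

**Theorem 3.** Let $s/n\to\rho$ and $m/n\to\delta\in(0,1)$, and let the limiting amplitude law be log-uniform. There are $C$ and $\Theta_0$, depending only on $\rho$, such that the following hold with high probability for $\Theta\ge\Theta_0$.

(a) If $\delta<\delta_\theta(\rho)$, then A1 does not converge to $\bar{\mathbf x}$.

(b) If $\delta>\delta_\theta(\rho)+C\sqrt{\log\Theta}/\Theta$, then $\mathbf x^{(k)}=\bar{\mathbf x}$ for all $k\ge1$.

*Proof.* Use the scale $X\in[1,\Theta]$. Let $\bar{\boldsymbol\ell}$ be the linear term generated by $\bar{\mathbf x}$, and put $V=\partial\|\bar{\mathbf x}\|_1-\bar{\boldsymbol\ell}$. The function $\operatorname{dist}^2(\mathbf g,\tau V)/n$ is convex in $\tau$ and converges to the expression in (10). Hence the descent cone of $\|\mathbf x\|_1-\mathbf x^T\bar{\boldsymbol\ell}$ at $\bar{\mathbf x}$ has statistical dimension $n\delta_\theta+o(n)$. By [7], $\bar{\mathbf x}$ fails to solve this LP with high probability when $\delta<\delta_\theta$. As in Remark 2, this proves (a).

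For (b), let $\tau$ minimize (10), and let $S'=\{i:\bar x_i>e^3\}$. Then $|S'|/n\to\rho'=\rho(1-3/\Lambda)$. Since $\theta\le2/\Lambda$,
$$
\rho'(1+\tau^2)+(1-\rho')\mathbb E(|g|-\tau)_+^2\le\delta_\theta-\rho\tau^2/\Lambda .
$$
Apply (6) to the $L_1$ subdifferential at the restriction of $\bar{\mathbf x}$ to $S'$, with $\mathbf h=\mathbf x^{(0)}-\bar{\mathbf x}$. Together with the optimality of BP, it gives
$$
\frac{c\sqrt n}{\Lambda}\|\mathbf h\|_2\le\sum_{i\in S'}h_i+\|\mathbf h_{S'^c}\|_1\le2\|\bar{\mathbf x}_{S'^c}\|_1=O(n/\Lambda).
$$
Thus $\|\mathbf h\|_2=O(\sqrt n)$. The computation in [1, Lemma 3] gives
$$
\|\boldsymbol\ell^{(0)}-\bar{\boldsymbol\ell}\|_2\le2\sqrt n\,\|\mathbf h\|_2/\|\bar{\mathbf x}\|_2=O(\sqrt{n\Lambda}/\Theta).
$$
For $C$ large, (6) shows that $\max_{\mathbf v\in V}\mathbf v^T\mathbf d$ exceeds this quantity for every unit $\mathbf d\in\ker A$. So $\bar{\mathbf x}$ is the unique solution for both linear terms $\boldsymbol\ell^{(0)}$ and $\bar{\boldsymbol\ell}$. ∎

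## VI. Discussions

The experiments of [1] count a relative error below $10^{-3}$ as a success, and their success rates rise with $D$. This is consistent with Theorem 2(d). Fix $\kappa<1$ and let $\Theta$ grow. On the scale $[1,\Theta]$, we have $t_0\sim e^{1/2}\Theta^{1-\kappa^2}$, and the recursion turns at once. By Lemmas 3 and 4, the limiting relative error of $\mathbf x^{(k)}$ is
$$
\kappa t_k/\|X\|\le\Theta^{-\kappa^2+o(1)} .
$$
Any fixed tolerance is therefore met for large $\Theta$, already by BP, although exact recovery fails. A high dynamic range makes the missed entries small relative to the signal.

The experiments of [1] use oversampled cosine matrices of size $64\times1024$. Our results are asymptotic and concern Gaussian matrices, so they do not predict those success rates numerically.

## VII. Conclusions and future works

We determined the Gaussian recovery threshold of A1 in the sparse limit and its dependence on the amplitudes. A1 gains nothing over BP for nearly flat signals, and it gains little at very high dynamic ranges. It remains open whether failure persists for all iterations at exceptional rates. The thresholds of A2, of general amplitudes at fixed $s/n$, and of coherent matrices are not addressed here.

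## Appendix

### A. Proof of Lemma 1

We have $X=t\min(X/t,1)+q_t$ and $\langle\min(X/t,1),u_t\rangle=\mu_t$. This gives the formula for $\cos\varphi_t$, and also $\sin^2\varphi_t=t^2(B(t)-\mu_t^2)$. The limits follow from
$$
\mu_t^2\le\mathbb P(X>t),\qquad t^2\cos^2\varphi_t\le t^2\,\mathbb E[X^2;X>t]\le\mathbb E[X^4;X>t].
$$

Differentiation gives $\|q_t\|'=-\mu_t$, and $\partial_tu_t=(\mu_tu_t-1)/\|q_t\|$ on $\{X>t\}$. Hence $\mu_t'=(\mu_t^2-\mathbb P(X>t))/\|q_t\|<0$ and $(\cos\varphi_t)'=t\mu_t'$. This proves (b).

The function $\mu_tu_t-1$ is orthogonal to $q_t$ and changes sign once, from negative to positive, at some $x_0>t$. With $c=v(x_0)/q_t(x_0)$, the product $(v-cq_t)(\mu_tu_t-1)$ is nonnegative. For $v=q_r$, it is not almost surely zero. This proves the first part of (c). For a unit $v$, it follows that $\mathbb Ev\le\mu_t\langle v,u_t\rangle\le\mu_t$ and $\langle X,v\rangle\le t\,\mathbb Ev+\|q_t\|\le\cos\varphi_t$. ∎

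### B. Proof of Lemma 2

For (a), apply (6) with $V=\{\mathbf v:\mathbf v_S=0,\ \|\mathbf v\|_\infty\le1\}$ and $\tau=\sqrt{2L}$. Here $\mathbb E\operatorname{dist}^2(\mathbf g,\tau V)\le s+ne^{-\tau^2/2}=2s=o(m)$.

For (b), put $N=n-s$ and choose $\tau$ with $\mathbb P(|g|\ge\tau)=\pi_0:=mL^2/N$. Then $\tau\sim\sqrt{2L}$. The sets $\{\mathbf a:|\mathbf a^T\boldsymbol\eta|\ge\tau\}$, for unit $\boldsymbol\eta$, have probability $\pi_0$. They cut out at most $\mathcal S=e^{O(mL)}$ subsets of any $2N$ points.

By the relative Vapnik–Chervonenkis inequality [18], each of them contains at least $N\pi_0/2>m$ of the columns outside $S$, except with probability $4\mathcal Se^{-N\pi_0/16}\to0$. Thus $\tau\|\boldsymbol\eta\|_2\le R$ in (b). Finally, $\|A_S\|\le(1+o(1))\sqrt m$ with high probability, since $s=o(m)$. ∎

### C. Proof of Lemma 3

The dual LP maximizes $(\mathbf y,\bar{\mathbf x})$ over $\mathbf y$ in the row space of $A$ with $\|\mathbf y+\boldsymbol\ell_n\|_\infty\le1$. Outside $S$, only $o(s)$ entries of $\boldsymbol\ell_n$ exceed any fixed positive level in magnitude. By Lemma 2(b), every dual feasible vector has $|\mathbf y_S|_2\le\kappa+o(1)$.

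(a) Dual feasibility also forces $|\mathbf y_S|_2\ge\Gamma(0)-o(1)$, so the dual is infeasible if $\Gamma(0)>\kappa$. For $\mathbf h\in\ker A$, Lemma 2(a) gives $|\mathbf h|_1-(\boldsymbol\ell_n,\mathbf h)\ge(\kappa-\Gamma(0)-o(1))|\mathbf h|_2$. So the LP is coercive if $\Gamma(0)<\kappa$.

(b) Moving from $\bar{\mathbf x}$ to $\bar{\mathbf x}+\mathbf h$ raises the normalized objective by at least $(\kappa-\Gamma(\infty)-o(1))|\mathbf h|_2$.

(c) Choose $a_0$ with $\Gamma(a_0)=\kappa$, and let $y=\min(a_0X,1-\ell)$. We first show that the normalized optimal value is at most $\langle y,X\rangle+o(1)$. If $a_0=\infty$, evaluate the objective at $\bar{\mathbf x}$.

Otherwise, let $\mathbf y_n$ be the restriction to $S$ of a dual solution. The function $a_0X-y$ is nonnegative and vanishes unless $y=1-\ell$. Hence $(\mathbf y_n-y,a_0X-y)\le o(1)$, and
$$
a_0(\mathbf y_n-y,\bar{\mathbf x})\le(\mathbf y_n-y,y)+o(1)\le-\tfrac12|\mathbf y_n-y|_2^2+o(1).
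$$
This gives the bound directly if $a_0>0$. If $a_0=0$, it gives $\mathbf y_n\Rightarrow y$, and the bound follows.

Write $\mathbf x=\mathbf x_n=\bar{\mathbf x}+\mathbf h$ and $\lambda=|\mathbf h|_2/\kappa$. Up to $o(1+\lambda)$, the objective at $\mathbf x$ equals
$$
\langle y,X\rangle+\big[|\mathbf x_S|_1-(y+\ell,\mathbf x_S)\big]+\big[\kappa|\mathbf h|_2+(y,\mathbf h)\big]+\big[|\mathbf h_{S^c}|_1-\kappa|\mathbf h|_2\big].
$$
Since $0\le y+\ell\le1$ and $\|y\|=\kappa$, Lemma 2(a) shows that each bracket is at least $-o(1+\lambda)$. So each is $o(1+\lambda)$. The second gives $|\mathbf h+\lambda y|_2=o(1+\lambda)$. The third gives $|\mathbf x_{S^c}|_1=\kappa^2\lambda+o(1+\lambda)$.

Pass to a subsequence with $1/\lambda\to a$. The first bracket shows that the limit of $(X-\lambda y)/(1+\lambda)$ is nonnegative and vanishes where $y<1-\ell$. This means that $y=\min(aX,1-\ell)$ almost surely. All the claims follow. ∎

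### D. Proof of Lemma 4

Until the recursion turns, $a<1/t_k$ and $p=(a+\beta)q_{t_{k+1}}$, as in Algorithm 1. At the turn, the state satisfies
$$
u\in\mathcal C_t,\qquad x_-<t<x_+,\qquad B(t)-Q\le\kappa^2. \tag{11}
$$
Under (11), $\Gamma(0)<\Gamma(1/t)\le\kappa$, and every solution of $\Gamma(a)=\kappa$ has $\lambda:=1/a\le t$. For finite $a$, it follows that
$$
\lambda p=q_\lambda+\lambda Fu\in\mathcal C_\lambda,\qquad B(\lambda)-Q=\kappa^2. \tag{12}
$$
Lemma 1 gives $\mu_\lambda\ge\mu_t\ge\mathbb Eu$. By the triangle inequality, $\mathbb Eu^+\ge\mathbb Eu$, strictly if $\lambda<t$. Thus $\mathbb Eu\le\mathbb Eu^+\le F^+\le F$, and
$$
Q^+=F^+(2\mathbb Eu^+-F^+)\ge F^+(2\mathbb Eu-F^+)\ge Q,
$$
again strictly if $\lambda<t$.

If $\Gamma(\infty)^2=1-Q>\kappa^2$, then $B(\lambda)<1$, so $\lambda>x_-$. The successor then satisfies (11) with $t_{k+1}=\lambda$. If $\Gamma(\infty)=\kappa$, then $\lambda\le x_-<t$, so $Q^+>Q$. This proves the first assertion and (c).

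For (a), we have $u\in\mathcal C_r$. By Lemma 1(c), both brackets in (5) are nonnegative. Hence $\Gamma(\infty)\ge\Gamma(1/r)>\kappa$, and $1/a>r$ whenever a successor exists. Induction completes the proof.

For (b), the $t_k$ are eventually monotone. If they increase to $x_+$, then $\mu_{t_k}\to0$, and $\sin\varphi_{t_k}\le\psi\le1$ by (9). So $F_k\to\kappa$.

Otherwise $F_k$ has a positive limit, and (3) gives $\langle u,u^+\rangle\to1$ and $a\langle y,X\rangle/\|p\|\to0$. There are two cases.

- If the recursion never turns, then $u\to u_{t_\infty}$, and step 5 gives $a\to1/t_\infty$.
- If it turns, then $\lambda p=X-\lambda y$ is bounded. By (12), the distance from $q_\lambda$ to the line through $u$ tends to zero. Again $u\to u_{t_\infty}$.

In both cases $\langle y,X\rangle\to0$ and $Q\to B(t_\infty)-\kappa^2$. By (4), $\psi\to\sin\varphi_{t_\infty}$. Hence $F_k\to\Phi(t_\infty)$, and (5) gives $K(t_\infty)=\kappa^2$. ∎

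### E. Proof of Lemma 5

Describe a state with $u=u_t$ by $(t,\nu)$, where $\psi=\sin\varphi_t/\sqrt{1-\nu^2}$ and $0\le\nu<1$. By (4), a successor has $\nu^+=|\langle y,X\rangle|/\kappa$. Order the pairs coordinatewise. We claim that every state of Algorithm 1 for $\kappa_2$ lies below some state for $\kappa_1$.

The initial $t_0$ decreases with $\kappa$. The initial $\nu$ is $\cos\angle(X,\min(X,t_0))$, whose derivative in $t_0$ has the sign of $\mathbb E[X^2;X\le t_0]\,\mathbb Eq_{t_0}\ge0$. So the claim holds initially.

Let $\sigma_2\le\sigma_1$ be states for $\kappa_2$ and $\kappa_1$. Move $(t,\nu,1/\kappa)$ linearly from $(\sigma_2,1/\kappa_2)$ to $(\sigma_1,1/\kappa_1)$, and denote derivatives along this path by dots. Since $\kappa_1$ is safe, $K(t)\le\kappa^2$ along the path. Also $\psi\le1$, because $\psi$ is nondecreasing and (9) applies at the end. Put
$$
f=(\ell-1)/\kappa=(\mu_tu_t-1)/\kappa+\psi u_t .
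$$
At fixed $\nu$ and $\kappa$, we have $\partial_tF\ge\Phi'(t)\ge0$. The formula for $\partial_tu_t$ in Appendix A therefore gives
$$
\dot f=c_1u_t+c_2(\mu_tu_t-1)\quad\text{on }\{X>t\},\qquad c_1\ge0,\quad c_2>0. \tag{13}
$$

*No breakdown.* The function $f_+$ is zero or a positive multiple of some $q_r$ with $t<r<x_+$. By (13) and Lemma 1(c), $\|f_+\|=\Gamma(0)/\kappa$ increases strictly whenever it is positive. It is at most $1$ at the end of the path, so it is less than $1$ before the end.

*Monotonicity of the successor.* Suppose that $\sigma_2$ does not turn. Consider the initial part of the path on which $\Gamma(1/t)>\kappa$. Divide $a$, $y$, and $p$ by $\kappa$, so that $y=\min(aX,-f)$ has norm one. Let $(r,\nu^+)$ be the successor and put $W=\mathbb E[X^2;X\le r]>0$.

Before the end of the path we have $a>0$. As $X$ has no atoms, we may differentiate $\|y\|^2=1$ to obtain $aW\dot a=\mathbb E[y\dot f;X>r]$. Since $\nu^+=-\langle y,X\rangle$,
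$$
\dot\nu^+=-W\dot a+\mathbb E[X\dot f;X>r]=\langle p,\dot f\rangle/a\ge0,
$$
by (13) and Lemma 1(c).

For a function $v$, let $v^\sharp$ equal $v$ on $\{X>r\}$ and $v(r)X/r$ elsewhere. Differentiating $ar+f(r)=0$ shows that $\dot r$ has the sign of
$$
-r\dot a-\dot f(r)=-\frac r{aW}\langle y,\dot f^\sharp\rangle .
$$
We check the two terms of (13). First, $q_t^\sharp=(1-t/r)X+(t/r)q_r$. We have $\langle y,X\rangle\le0$ by (3), and $\langle y,p\rangle=a\langle y,X\rangle-1<0$. Thus $\langle y,u_t^\sharp\rangle\le0$.

Second, $y\ge0$ on $\{X\le r\}$, so $\langle y,u_t^\sharp\rangle\ge\mathbb E[yu_t;X>r]\ge-1$. Using $y=-f^\sharp$, we get
$$
\langle y,(\mu_tu_t-1)^\sharp\rangle/\kappa=-1-\psi\langle y,u_t^\sharp\rangle\le\psi-1\le0 .
$$
Hence $\dot r\ge0$. The successor is nondecreasing along this part of the path, including its endpoint by continuity.

If this part is the whole path, the successor of $\sigma_2$ lies below that of $\sigma_1$. Otherwise it ends at a state $\sigma$ with $\Gamma(1/t)=\kappa$. There $r=t$, and $F^+\le F$ gives $\nu^+\le\nu$. The successor of $\sigma_2$ then lies below $\sigma\le\sigma_1$. This proves the claim.

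Consequently $K\le\kappa_1^2$ on $[0,t_k]$ for all the $t_k$ produced at $\kappa_2$. Both alternatives of Lemma 4(b) are excluded, so the recursion turns. ∎

### F. Proof of Lemma 6

By Lemma 3, $|\mathbf x^{(0)}|_2\to0$ and $|\mathbf x^{(0)}|_1\to\kappa$. Hence $|\boldsymbol\ell^{(0)}|_2\to\infty$. Almost surely, the BP solution is unique and has at most $m$ nonzero entries. Let $\mathbf w=\mathbf x^{(0)}_{S^c}$. We show below that, for some constant $\gamma>0$ and with high probability,
$$
\|\mathbf w\|_1>\tfrac12\sqrt m\,\|\mathbf w\|_2,\qquad \#\{j:|w_j|>8\|\mathbf w\|_2/\sqrt m\}\ge\gamma m. \tag{14}
$$

Assume (14), and suppose that $\mathbf y=A^T\boldsymbol\eta$ is dual feasible for the first LP. Lemma 2(b) gives $\|\boldsymbol\eta\|_2\le(1+o(1))/\sqrt{2L}$ and $|\mathbf y_S|_2=O(1)$. Thus $|\boldsymbol\ell^{(0)}_S|_2=O(1)$, so $\|\mathbf w\|_2\sim\|\mathbf x^{(0)}\|_2$. By (14), we have $|\ell_j^{(0)}|\ge4-o(1)$, and hence $|y_j|\ge3-o(1)$, on $J=\lceil\gamma m\rceil$ coordinates.

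A union bound shows that, with high probability, $\|A\mathbf v\|_2\le(1+o(1))J\sqrt{2L}$ for all $\mathbf v\in\{0,\pm1\}^n$ with $J$ nonzero entries. So these $|y_j|$ sum to at most $(1+o(1))J$, a contradiction. The LP is therefore unbounded.

It remains to prove (14). For $\sigma>0$, put
$$
\mathbf H=\operatorname{shrink}(\bar{\mathbf x}/\sigma+\mathbf g,\tau)-\bar{\mathbf x}/\sigma,
$$
where shrink is soft thresholding. Choose $\tau=\tau(\sigma)$ so that the thresholded vector has $m$ nonzero entries on average. Then $\tau\sim\sqrt{2L}$ uniformly in $\sigma$, and Stein's identity gives $\mathbb E\,\mathbf g^T\mathbf H=m$.

As $\sigma\to0$, the limit of $\mathbb E\|\mathbf H\|_2^2$ is at least $s\tau^2>m$. For all $\sigma$, the standard risk bound for soft thresholding gives
$$
\mathbb E\|\mathbf H\|_2^2\le\|\bar{\mathbf x}\|_2^2/\sigma^2+n\,\mathbb E(|g|-\tau)_+^2=\|\bar{\mathbf x}\|_2^2/\sigma^2+o(m).
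$$
We may therefore fix $\sigma$ with $\mathbb E\|\mathbf H\|_2^2=m$, and then $\sigma\sqrt m=O(\|\bar{\mathbf x}\|_2)$. With $v=\mathbb E\|\bar{\mathbf x}+\sigma\mathbf H\|_1$, the Gaussian Poincaré inequality gives
$$
\|\mathbf H\|_2=\sqrt m+O_P(1),\quad \mathbf g^T\mathbf H=m+O_P(\tau\sqrt m),\quad \|\bar{\mathbf x}+\sigma\mathbf H\|_1=v+O_P(\sigma\sqrt m).
$$

Let $\mathbf g'\sim\mathcal N(0,I_m)$ be independent of $\mathbf g$. For a compact set $\mathcal D$, define
$$
P(\mathcal D)=\min_{\mathbf h\in\mathcal D}\Big\{\|\bar{\mathbf x}+\mathbf h\|_1+\tfrac2\tau\|A\mathbf h\|_2\Big\},
$$
$$
G(\mathcal D)=\min_{\mathbf h\in\mathcal D}\Big\{\|\bar{\mathbf x}+\mathbf h\|_1+\tfrac2\tau\big(\|\mathbf g'\|_2\|\mathbf h\|_2-\math g^T\mathbf h\big)_+\Big\}.
$$
The min-max theorem [16] gives $\mathbb P(P<z)\le2\mathbb P(G\le z)$ for every $z$. For convex $\mathcal D$, it also gives $\mathbb P(P>z)\le2\mathbb P(G\ge z)$.

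By Lemma 2(b), a BP dual solution has $\|\boldsymbol\eta\|_2\le2/\tau$. Hence $\|\mathbf x^{(0)}\|_1\le P(\mathcal D)$ for every $\mathcal D$. Taking a large ball and testing $G$ at $\sigma\mathbf H$ gives
$$
\|\mathbf x^{(0)}\|_1\le v+O_P(\|\bar{\mathbf x}\|_2). \tag{15}
$$

Now let $\mathcal D$ consist of the $\mathbf h$ with $\frac12\le\|\mathbf h\|_2/\|\bar{\mathbf x}\|_2\le2$ for which $\mathbf h_{S^c}$ violates (14). The vector $\mathbf H_{S^c}$ has $(1+o_P(1))m$ nonzero entries. Their magnitudes, multiplied by $\tau$, converge in law and in second moment to a standard exponential variable. Thus
$$
\|\mathbf H_{S^c}\|_2^2\sim2m/\tau^2,\qquad \|\mathbf H_{S^c}\|_1\sim\sqrt{m/2}\,\|\mathbf H_{S^c}\|_2 .
$$
For small $\gamma$, at least $3\gamma m$ of these magnitudes exceed $16\|\mathbf H_{S^c}\|_2/\sqrt m$. So (14) holds for every vector within a small fixed relative distance of $\mathbf H_{S^c}$. As (14) is scale-invariant, $1-\cos\angle(\mathbf h,\mathbf H)\ge c/\tau^2$ on $\mathcal D$ with high probability.

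The vector $(\mathbf g-\mathbf H)/\tau$ is a subgradient of the $L_1$ norm at $\bar{\mathbf x}+\sigma\mathbf H$. Using $2z_+\ge z$, the objective of $G$ is at least
$$
\|\bar{\mathbf x}+\sigma\mathbf H\|_1-\frac\sigma\tau(\mathbf g-\mathbf H)^T\mathbf H+\frac1\tau\big(\|\mathbf g'\|_2\|\mathbf h\|_2-\mathbf H^T\mathbf h\big).
$$
On $\mathcal D$, this is at least $v+\|\bar{\mathbf x}\|_2\,(c'\sqrt m/\tau^3-O_P(1))$. Since $s/L^2\to\infty$, we have $\sqrt m/\tau^3\to\infty$. By (15), $P(\mathcal D)>\|\mathbf x^{(0)}\|_1$ with high probability, so $\mathbf x^{(0)}-\bar{\mathbf x}\notin\mathcal D$. This vector has norm $(1+o(1))\|\bar{\mathbf x}\|_2$, and (14) follows. ∎
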